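# Sharp Step-Size Thresholds for Inverse-Free Target Updates in Linear Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometrically averaged target update of Lee (2026a) can be run without a matrix inverse, using $N$ warm-started Richardson steps and an outer step-size $\beta$. We determine how large $\beta$ can be, uniformly in the discount factor, for signed indicator features, where the exact update always converges. For an explicit increasing function $B$, the threshold is $B(N)$ for policy evaluation and $B(N/2)$ for control. Control therefore needs exactly twice the inner iterations of evaluation. Above $B(N/2)$ we construct problems on which the recursion fails from an open set of initial parameters. For tabular problems the joint spectral radius certificate also stops at $B(N/2)$, but the true threshold lies strictly between $B(N/2)$ and $B(N)$, and control costs at most a fixed additive number of extra inner iterations. The proof shows that the convexity of the Bellman maximum lets multistep Q-value iteration tolerate negative weights of a size that does not depend on the discount factor.

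## 1 Introduction

Target updates freeze the bootstrapping target of Q-learning for several steps (Mnih et al., 2015). For linear function approximation, Lee (2026a) averages the resulting maps over all periods with geometric weights. The method, $\lambda$-DLQL, interpolates between deterministic linear Q-learning and projected Q-value iteration (PQVI). Each update solves a linear system. Its inverse-free version performs $N$ Richardson steps on that system, starting from the previous correction, and moves the target by $\beta$ times the result.

Theorem 9.1 of that paper treats $N=1$. If the exact update has joint spectral radius (JSR) below one, then so does the inverse-free recursion for all $\beta$ below an unspecified, problem-dependent constant. This leaves two questions. How large can the constant be? When the JSR certificate fails, does the algorithm fail too?

We answer them for features with values in $\{0,\pm e_1,\dots,\pm e_m\}$. These include tables, state aggregation, and signed hashing of state-action pairs. For such features the hypothesis of Theorem 9.1 holds automatically. The table gives the step-size thresholds for a guarantee over all problems in a class, with $B$ defined in (4).

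| Class | JSR below one | Convergence |
|---|---|---|
| Policy evaluation | $B(N)$ | $B(N)$ |
| Control, signed indicator features | $B(N/2)$ | $B(N/2)$ |
| Control, tabular | $B(N/2)$ | strictly between $B(N/2)$ and $B(N)$ |

The first main result is the lower bound in the second row (Theorem 5.1). An unstable switching sequence is not enough for this, because the greedy rule must generate the sequence itself. We build an MDP in which it does so at every step-size above the threshold.

The second main result is the last row (Theorems 6.1 and 6.2). Tabular convergence extends beyond the reach of arbitrary-switching arguments. It holds up to $B(N-N_0)$, with $N_0$ independent of $N$, of the MDP, and of the discount factor. It nevertheless ends before $B(N)$, so stability of every fixed policy does not imply convergence.

## 2 Related Works

The switching model of linear Q-learning is due to Lee and Lim (2026), and Lee (2026b) applies it to target updates. The algorithm studied here is Algorithm 5 of Lee (2026a).

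In each coordinate, that algorithm is a heavy-ball iteration. Goyal and Grand-Clément (2023) and Akian et al. (2022) analyze accelerated policy evaluation through eigenvalues. The former also exhibit divergence on a cycle and observe that a JSR bound might not be necessary for control. Lee (2026c) gives sufficient JSR conditions for heavy-ball Q-value iteration with small momentum. These works give neither a sharp threshold for control nor a guarantee for all MDPs in a range where the JSR test fails.

For linear multistep methods, Hundsdorfer, Mozartova and Spijker (2012) and Spijker (2013) relate boundedness to nonnegativity of an impulse response. Their vector fields need not be Lipschitz or have Bellman structure. The easy half of Theorem 5.1 uses the same positivity principle. Theorem 4.1 is a standard frequency calculation, with a continuous-time Hilbert-space counterpart in Attouch and Alvarez (2000). Lessard, Recht and Packard (2016) found heavy-ball cycles in convex optimization.

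The tabular analysis borrows four ideas: the sign pattern of the multipliers of Zames and Falb (1968), moment matching as in Lindeberg's replacement method, the continuation argument of Megretski and Rantzer (1997), and the dispersive maximum-norm instability studied by Thomée (1965).

## 3 Preliminaries and Linear-Approximation Setup

### 3.1 Notation

We write $t_+=\max(t,0)$ and $t_-=(-t)_+$, entrywise for sequences. A *kernel* is a summable real sequence $f=(f_k)_{k\in\mathbb Z}$, identified with $f(z)=\sum_kf_kz^k$. Products of kernels are convolutions, and $f(1)$ is the sum of the coefficients. A kernel acts on signals by $(f*x)(n)=\sum_kf_kx(n-k)$. The JSR of a finite matrix family is
$$\rho(\mathcal H)=\lim_{n\to\infty}\max_{H_1,\dots,H_n\in\mathcal H}\|H_n\cdots H_1\|^{1/n}.$$

**Lemma 3.1.** Let $K^1,\dots,K^r$ be nonnegative, exponentially decaying kernels supported on $k\ge1$, with $K^i(1)<1$. Let $0<\varrho<1$. There are $C$ and $\varrho_1<1$ such that every nonnegative sequence satisfying
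$$a(n)\le\max_i\sum_{k=1}^nK^i_k\,a(n-k)+\varepsilon\varrho^n\qquad(0\le n\le n_1)$$
obeys $a(n)\le C\varepsilon\varrho_1^n$ in the same range.

*Proof.* Choose $\varrho_1\in[\varrho,1)$ with $\vartheta:=\max_i\sum_kK^i_k\varrho_1^{-k}<1$, and use induction with $C=1/(1-\vartheta)$. ∎

### 3.2 Discounted MDPs with Signed Indicator Features

Consider a finite MDP with transition matrix $P$, rewards $R$, and discount factor $\gamma\in(0,1)$. The feature matrix $\Phi$ has full column rank $m$ and rows $\phi(s,a)^\top$. The diagonal matrix $D$ contains a sampling distribution of full support. Put $G=\Phi^\top D\Phi$ and $V_\theta(s)=\max_a\phi(s,a)^\top\theta$. The PQVI map and its modes are
$$T(\theta)=G^{-1}\Phi^\top D(R+\gamma PV_\theta),\qquad M_\pi=\gamma G^{-1}\Phi^\top DP\Pi^\pi\Phi,$$
where $\Pi^\pi$ selects the actions of the policy $\pi$. For a step-size $\alpha>0$, let $C_\lambda=(1-\lambda)I+\lambda\alpha G$. The exact $\lambda$-DLQL update is $\theta\mapsto\theta+\alpha C_\lambda^{-1}G(T(\theta)-\theta)$.

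**Assumption 3.1.** We fix $\lambda\in[0,1]$, an integer $N\ge1$, a nonempty compact set $\mathcal G\subset(0,1]$, and an inner step-size $\eta>0$. Writing $c(g)=1-\lambda+\lambda g$, we require $\eta c(g)<1$ on $\mathcal G$. Every $\eta\in(0,1)$ qualifies.

**Definition 3.1.** A problem, consisting of an MDP together with $\Phi$, $D$ and $\alpha$, is *admissible* if all feature vectors lie in $\{0,\pm e_1,\dots,\pm e_m\}$ and all eigenvalues of $\alpha G$ lie in $\mathcal G$. It is *tabular* if, in addition, $\Phi=I$.

For an admissible problem, $G$ is diagonal and each row of $G^{-1}\Phi^\top D$ has absolute sum one. Thus $T$ is a $\gamma$-contraction in the maximum norm, with a unique fixed point $\theta^\star$, and $\|M_\pi\|_\infty\le\gamma$. The diagonal matrix $\alpha C_\lambda^{-1}G$ has entries in $(0,1]$. Hence every mode of the exact update has maximum norm below one, and its JSR is below one.

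### 3.3 The Inverse-Free Recursion and Its Kernel

Given $(\theta_n,w_n)$, the algorithm sets $w^{(0)}=w_n$ and computes
$$w^{(l+1)}=w^{(l)}+\eta\bigl[\alpha G(T(\theta_n)-\theta_n)-C_\lambda w^{(l)}\bigr],\qquad 0\le l<N,$$
$$w_{n+1}=w^{(N)},\qquad\theta_{n+1}=\theta_n+\beta w_{n+1}.\tag{1}$$
Replacing $T(\theta)$ by $M_\pi\theta$ gives a linear map of $(\theta_n,w_n)$. Let $\mathcal H$ be the family of these maps over deterministic policies. For $N=1$ it is the family $\mathcal A_\lambda^{\mathrm{DLQL3}}$ of Lee (2026a). We call $\beta>0$ *safe* for a class of problems if $\theta_n\to\theta^\star$ on every problem in the class, from every $(\theta_0,w_0)$.

Put $\theta_{-1}=\theta_0-\beta w_0$ and sum the inner iteration. The coordinate $x(n)=\theta_{n,i}$, with $g=\alpha G_{ii}$ and input $f(n)=T_i(\theta_n)$, satisfies
$$x(n+1)=x(n)+q\bigl(x(n)-x(n-1)\bigr)+\kappa\bigl(f(n)-x(n)\bigr),\tag{2}$$
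where
$$q=(1-\eta c(g))^N\in(0,1),\qquad\kappa=\beta(1-q)g/c(g).$$
We call $f$ the *target* of the coordinate. The kernel of (2) is the power series
$$h(z)=\frac{\kappa z}{1-Az+qz^2},\qquad A=1+q-\kappa.\tag{3}$$

For real $x>0$, define
$$B(x)=\min_{g\in\mathcal G}\ \frac{c(g)}{g}\cdot\frac{1-(1-\eta c(g))^x}{1+(1-\eta c(g))^x}.\tag{4}$$
This function is strictly increasing, and substitution gives
$$\beta\le B(N)\iff\kappa\le\frac{(1-q)^2}{1+q}\ \text{ on }\mathcal G,\qquad
\beta\le B(N/2)\iff\kappa\le(1-\sqrt q)^2\ \text{ on }\mathcal G.\tag{5}$$

**Lemma 3.2.** Let $0<q<1$ and $0<\kappa<1+q$. Then $h$ decays exponentially, $h(1)=1$, $h_1=\kappa$, and $h_2=\kappa A$. Every solution of (2) equals $\sum_{k=1}^nh_kf(n-k)$ plus an exponentially decaying response to the initial data.

If $\kappa\le(1-\sqrt q)^2$, then $h_k>0$ for all $k\ge1$. Otherwise $A=2\sqrt q\cos\vartheta$ for some $\vartheta\in(0,\pi/2)$, and
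$$h_k=\kappa q^{(k-1)/2}\,\frac{\sin k\vartheta}{\sin\vartheta},\tag{6}$$
so some $h_k$ is negative.

*Proof.* Since $0<A<1+q$, the roots $\rho_1,\rho_2$ of $\zeta^2-A\zeta+q$ lie in the open unit disk. They are positive when $A\ge2\sqrt q$ and equal $\sqrt q\,e^{\pm i\vartheta}$ otherwise. Expand $h=\kappa z/((1-\rho_1z)(1-\rho_2z))$. ∎

For every $\kappa>0$, with $v=1-\cos\omega$, direct calculation also gives
$$\frac1{h(e^{-i\omega})}=1+\frac{-(1+q)v+i(1-q)\sin\omega}{\kappa},\qquad
\frac1{|h(e^{-i\omega})|^2}=1+\frac{2v[(1-q)^2-\kappa(1+q)]+4qv^2}{\kappa^2}.\tag{7}$$

## 4 Policy Evaluation as the Benchmark

We begin with problems that have one action, where no switching occurs.

**Theorem 4.1.** If $\beta\le B(N)$, then on every admissible problem each matrix in $\mathcal H$ has spectral radius below one. If $\beta>B(N)$, there is a tabular problem with one action on which (1) has a nonconvergent trajectory. Thus $\beta$ is safe for policy evaluation exactly when $\beta\le B(N)$.

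*Proof.* Let $\beta\le B(N)$, and let $h^i$ be the kernel of coordinate $i$. By (5), (7) and the maximum principle, $|h^i|\le1$ on the closed unit disk. An eigenvalue $\zeta$ with $|\zeta|\ge1$ would give a vector $x\ne0$ with $x_i=h^i(1/\zeta)(M_\pi x)_i$. This implies $\|x\|_\infty\le\gamma\|x\|_\infty$, a contradiction.

Let $\beta>B(N)$. For some $g\in\mathcal G$ and some small $\omega>0$, the number $\xi=1/h(e^{-i\omega})$ has modulus below one. Choose $\gamma\in(|\xi|,1)$. For large $L$, the number $\xi/\gamma$ is a convex combination of $L$th roots of unity, hence an eigenvalue of a circulant stochastic matrix. Use this matrix as $P$, with uniform sampling and $\alpha=gL$. Then $e^{i\omega}$ is an eigenvalue of the recursion. ∎

## 5 The Exact Threshold for Control

Above $B(N/2)$, the kernel overshoots when its input has a corner. A Bellman maximum of two slow sinusoids creates such a corner. We will assemble these overshoots into a slightly larger sinusoid. At frequency $\omega$ the relative gain is of order $\omega$, whereas the kernel loses only $O(\omega^2)$, so the oscillation sustains itself.

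### 5.1 Realization by an MDP

Consider maps of the form
$$T_i(\theta)=b_i+\sum_jw_{ij}\max_{v\in S_j}v^\top\theta,\qquad\emptyset\ne S_j\subset\{\pm e_1,\dots,\pm e_m\}.\tag{8}$$
Call $\max_i\sum_j|w_{ij}|$ the *weight* of the representation. Single coordinates and minima of coordinates are allowed as terms.

**Lemma 5.1.** Let $g\in\mathcal G$. Every map (8) of weight below one is the PQVI map of an admissible problem with deterministic transitions and $\alpha G=gI$.

*Proof.* Choose $\gamma<1$ larger than the weight. Use the following states, repeating actions so that all states have equally many.

- An absorbing state $o$ has zero features.
- For each $j$, a state $s_j$ has actions with feature set $S_j$. All of them lead to $o$ and have very small positive sampling mass.
- For each $w_{ij}\ne0$, a state has feature $\operatorname{sign}(w_{ij})e_i$, leads to $s_j$, and has total mass $|w_{ij}|/(\gamma(m+1))$.
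- For each $i$, a further state has feature $e_i$ and leads to $o$. Its mass, which is positive, brings the total mass of the features $\pm e_i$ to $1/(m+1)$.

Give the remaining mass to $o$. Then $G=I/(m+1)$, and we take $\alpha=(m+1)g$. With zero rewards the PQVI map is (8) without $b_i$. Rewards at the last type of state supply the constants $b_i$. ∎

### 5.2 Amplifying a Slow Sinusoid

For a kernel (3), put
$$r_j=\sum_{k>j}h_k,\qquad u(t)=\sum_kh_k(k-t)_+\quad(t\in\mathbb R).$$
The next lemma collects the properties of the overshoot that we need.

**Lemma 5.2.** Fix $q\in(0,1)$. There are values $\kappa_0>(1-\sqrt q)^2$, arbitrarily close to $(1-\sqrt q)^2$, whose kernel $h$ has the following properties.

1. We have $\sup_{j\ge1}|r_j|<1$, and $\sum_kh_k(t-k)_+\ge0$ for all real $t$.
2. There are an integer $\ell\ge1$, a number $t_*\in(\ell,\ell+1)$, and $\delta>0$ such that $u(t_*)\le-12\delta$ and $u(t_*+j)\ge u(t_*)+12\delta$ for all integers $j\ne0$.
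3. Split $h=h'+h''$ into its parts on $k\le\ell$ and $k>\ell$. For some $p\in(0,1)$, the kernel $\bar h$ with parameters $(q,p\kappa_0)$ is nonnegative, and so are $h'\bar h^2$ and $h''\bar h^2$.

*Proof.* Take $(1-\sqrt q)^2<\kappa_0<1-q$. The sequence $r_j$ solves (2) with zero target and $r_{-1}=r_0=1$. Put $d_j=r_j-r_{j-1}$ and $\mathcal E_j=\kappa_0r_j^2+qd_j^2$. Then
$$\mathcal E_{j+1}-\mathcal E_j=-q(d_{j+1}-d_j)^2-(2-2q-\kappa_0)d_{j+1}^2.$$
Hence $\mathcal E_j\le\mathcal E_1<\mathcal E_0=\kappa_0$ for $j\ge1$. In particular, the partial sums $1-r_j$ of $h$ are positive for $j\ge1$. Integrating them proves the rest of part 1.

For integers $j<j'$, the difference $u(j)-u(j')=\sum_{j\le i<j'}r_i$ is a polynomial in $\kappa_0$ with constant term $j'-j$. After excluding countably many values of $\kappa_0$, the function $u$ is therefore injective on $\mathbb Z$.

For $j\ge0$, the sequence $u(j)=\sum_{i\ge j}r_i$ is a nonzero solution of a second-order recurrence with nonreal roots. It takes negative values and tends to zero. Also, $u$ decreases on $(-\infty,2]$, because $r_j=1$ for $j\le0$ and $r_1=1-\kappa_0>0$. So $u$ has a unique integer minimizer $\ell+1\ge2$. Its value there is negative and is separated from the other integer values by a positive margin. Since $u$ is Lipschitz, any $t_*$ slightly below $\ell+1$ gives part 2.

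The kernels $h'$ and $h''$ have the positive sums $1-r_\ell$ and $r_\ell=u(\ell)-u(\ell+1)$. The twice-iterated partial sums of $h'$ are positive for $n\ge1$, by part 1. Those of $h''$, for $n>\ell$, equal
$$\sum_{j=\ell+1}^n(r_\ell-r_j)=(n-\ell)r_\ell+u(n+1)-u(\ell+1)>0.$$
For $f\in\{h',h''\}$, the $n$th coefficient of $f/(1-\rho z)^2$ is
$$(n+1)\rho^n\sum_{k\le n}\frac{n+1-k}{n+1}\,f_k\,\rho^{-k}.$$
At $\rho=1$ the sum is positive in the ranges just given and tends to $f(1)>0$, so it is bounded away from zero there. Outside those ranges it vanishes for every $\rho$. As $\rho\uparrow1$, it differs from its value at one by at most $\sum_k|f_k|(\rho^{-k}-1)\to0$. Thus $f/(1-\rho z)^2$ is nonnegative for $\rho$ near one.

For small $p$, we have $\bar h=p\kappa_0z/((1-\rho_1z)(1-\rho_2z))$ with positive roots, and $\rho_1\uparrow1$ as $p\downarrow0$. Part 3 follows. ∎

Fix such a kernel. For an even integer $L$, put $\omega=2\pi/L$ and
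$$F_\varphi(n)=\omega^{-1}\cos(\omega n+\varphi),\qquad U_\varphi(n)=\delta\cos(\omega n+\varphi-\pi/4).$$
A *wave* is a signal of the form $F_\varphi$ plus a constant.

**Lemma 5.3.** For all large $L$, the following holds for every $\varphi$ and every integer $t$ with $U_\varphi(t)<0$. There are a wave $\widetilde F$ and a constant $b$ such that $X_{\varphi,t}:=h*\max(F_\varphi,\widetilde F)+b$ satisfies
$$X_{\varphi,t}(t)=(h*F_\varphi)(t)+U_\varphi(t),\qquad X_{\varphi,t}(n)>(h*F_\varphi)(n)\quad(n\not\equiv t\bmod L).$$
Moreover, $(\widetilde F-F_\varphi)(t-k)$ is negative for $1\le k\le\ell$ and positive for $\ell<k\le1/(4\omega)$.

*Proof.* Put $t_0=t-t_*$ and, for real $n$, define
$$\widetilde F(n)=F_\varphi(t_0)-\omega^{-1}\sin(\omega(n-t_0)),\qquad\psi=\widetilde F-F_\varphi.$$
The condition $U_\varphi(t)<0$ gives $\sin(\omega t+\varphi)<1/\sqrt2$. For large $L$ it follows that
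$$\psi(t_0)=0,\qquad\psi'(t_0)=-\sigma\ \text{ with }\ \tfrac14\le\sigma\le2,\qquad|\psi'|\le2,\qquad|\psi''|\le2\omega.$$
The function $\psi$ is a sinusoid plus a constant. It has one other zero $t_1$ per period, with slope $+\sigma$, and $|\psi|$ is unimodal between consecutive zeros. The bound on $\psi''$ puts these zeros at least $1/(4\omega)$ apart. This proves the last assertion.

Let $S=h*\psi_+$. Fix $H>t_*$ such that
$$H/8\ge2\sum_kk|h_k|,\qquad\sum_k|h_k|(2k-H/8)_+\le\delta/2.$$
We distinguish three cases, with distances taken modulo $L$ and with errors uniform in $\varphi$ and $t$.

- If $|n-t_0|\le H$, linearizing $\psi(n-k)$ at $t_0$ costs at most $\omega(H+k)^2$. Hence $S(n)=\sigma u(n-t_0)+O(\omega)$.
- If $|n-t_1|\le H$, then similarly $S(n)=\sigma\sum_kh_k(n-t_1-k)_++O(\omega)\ge-O(\omega)$.
- Otherwise $|\psi(n)|\ge\sigma H-\omega H^2\ge H/8$. The choice of $H$ and the bound $|\psi'|\le2$ give $S(n)\ge0$ if $\psi(n)>0$, and $|S(n)|\le\delta/2$ if $\psi(n)<0$.

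By Lemma 5.2(2), for large $L$ we obtain $S(n)\ge S(t)+2\delta$ whenever $n\not\equiv t$. Take $b=U_\varphi(t)-S(t)$, and use $\max(F_\varphi,\widetilde F)=F_\varphi+\psi_+$ and $|U_\varphi|\le\delta$. ∎

### 5.3 The Threshold

We now close the loop and show that the resulting orbit attracts its neighbors.

**Theorem 5.1.**

1. If $\beta\le B(N/2)$, then on every admissible problem $\rho(\mathcal H)<1$ and (1) converges exponentially.
2. If $\beta>B(N/2)$, there are an admissible problem with deterministic transitions and a nonempty open set of parameters $\theta_0$ from which (1), started with $w_0=0$, does not converge.

*Proof.* In part 1, all coordinate kernels are nonnegative and sum to one. Apply Lemma 3.1 to the maximum norm of the error, with $K^i=\gamma h^i$. The same estimate holds uniformly under arbitrary switching among the $M_\pi$, which gives $\rho(\mathcal H)<1$.

For part 2, choose $g\in\mathcal G$ with $\kappa>(1-\sqrt q)^2$, and take $\kappa_0<\kappa$ from Lemma 5.2. Running (2) with parameter $\kappa_0$ and map $T$ is the same as running it with parameter $\kappa$ and map $(1-\kappa_0/\kappa)I+(\kappa_0/\kappa)T$. This change keeps the weight below one. By Lemma 5.1, it suffices to construct a suitable map (8) for the parameters $(q,\kappa_0)$.

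*Step 1: a periodic orbit.* Let $\varphi$ range over the $L$ multiples of $\omega$ modulo $2\pi$. Let $E_\varphi$ be the pointwise minimum of $h*F_\varphi$ and the signals $X_{\varphi,t}$, for $0\le t<L$ with $U_\varphi(t)<0$. By Lemma 5.3, exactly one signal attains this minimum at each time, and
$$E_\varphi=h*F_\varphi+\min(U_\varphi,0).$$
It follows that $\frac12(E_\varphi-E_{\varphi+\pi})=h*F_\varphi+\frac12U_\varphi$. Applying $\bar h^2$ to this signal gives a sinusoid whose complex amplitude is that of $F_\varphi$ multiplied by
$$\chi=\bar h(e^{-i\omega})^2\Bigl(h(e^{-i\omega})+\tfrac12\delta\omega e^{-i\pi/4}\Bigr).$$
Both $h(e^{-i\omega})$ and $\bar h(e^{-i\omega})$ equal one plus a purely imaginary multiple of $\omega$, up to $O(\omega^2)$. Therefore
$$|\chi|=1+\frac{\delta\omega}{2\sqrt2}+O(\omega^2).$$
A regular $L$-gon inscribed in the unit circle has inradius $1-O(\omega^2)$. So, for large $L$, every wave $f$ can be written as
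$$f=b_f+\sum_\varphi w_{f\varphi}\,\bar h^2*E_\varphi,\qquad\sum_\varphi|w_{f\varphi}|\le1-\delta\omega/3.\tag{9}$$

We define a map $T^0$ by listing its coordinates and their targets. Each of the finitely many waves $f$ used in the signals $h*F_\varphi$ and $X_{\varphi,t}$ gets two coordinates, $y_f$ and $z_f$. Each of those signals gets one coordinate.

- The coordinate for $h*F_\varphi$ has target $z_{F_\varphi}$.
- The coordinate for $X_{\varphi,t}$ has target $\max(z_{F_\varphi},z_{\widetilde F})+b$, with $\widetilde F$ and $b$ from Lemma 5.3.
- The coordinate $y_f$ has target $(1-p)y_f+p\bigl(b_f+\sum_\varphi w_{f\varphi}\widehat E_\varphi\bigr)$. Here $\widehat E_\varphi$ is the minimum of the coordinates of the first two types with phase $\varphi$.
- The coordinate $z_f$ has target $(1-p)z_f+py_f$.

This map has the form (8), with weight one. The last two types of coordinate each apply the kernel $\bar h$. By (9), the signals above, with $z_f=f$, form a nonconstant periodic trajectory $\theta^\circ_n$.

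*Step 2: the orbit attracts.* Perturb the initial data by at most $\varepsilon$, and write $\Delta$ for deviations from the orbit. Put $a(n)=\max_\varphi|\Delta\widehat E_\varphi(n)|$. In convolutions, deviations are extended by zero to negative times. For some $\varrho<1$,
$$\Delta z_f=\bar h^2*\sum_\varphi w_{f\varphi}\,\Delta\widehat E_\varphi+O(\varepsilon\varrho^n).$$
While the trajectory stays in a small neighborhood of the orbit, all strict comparisons in Lemma 5.3 persist. In particular, $\widehat E_\varphi(n)$ selects the same coordinate as on the orbit.

If it selects the coordinate for $h*F_\varphi$, its deviation is $(h*\Delta z_{F_\varphi})(n)+O(\varepsilon\varrho^n)$. If it selects the coordinate for $X_{\varphi,t}$, then $n\equiv t$, and the last assertion of Lemma 5.3 shows that its deviation is
$$(h'*\Delta z_{F_\varphi})(n)+(h''*\Delta z_{\widetilde F})(n)+O(\varepsilon\varrho^n),$$
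up to an error of at most $\sum_{k>1/(4\omega)}|h_k|\,|\Delta z_{F_\varphi}-\Delta z_{\widetilde F}|(n-k)$. In both cases, Lemma 5.2(3) and (9) give
$$a\le K*a+O(\varepsilon\varrho^n),\qquad K=(1-\delta\omega/3)\bigl(h+2|h|\mathbf 1_{k>1/(4\omega)}\bigr)\bar h^2.$$
The kernel $K$ is nonnegative. The tail of $h$ is exponentially small in $L$, so $K(1)<1$ for large $L$. Fix such an $L$.

Lemma 3.1 gives $a(n)=O(\varepsilon\varrho_1^n)$. Every coordinate is obtained from the $\widehat E_\varphi$ through stable kernels and maxima, so its deviation obeys a bound of the same form. For small $\varepsilon$, induction shows that the trajectory never leaves the neighborhood. The orbit is thus locally exponentially stable.

*Step 3: discounting.* Let $\Psi$ be the one-step map on pairs $(\theta_n,\theta_{n-1})$. By Step 2, there are a closed ball $\mathcal B$ around $(\theta^\circ_1,\theta^\circ_0)$ and a multiple $n_0$ of $L$ such that
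$$\Psi^{n_0}(\mathcal B)\subset\operatorname{int}\mathcal B,\qquad\Psi(\mathcal B)\cap\mathcal B=\emptyset.$$
By compactness, both properties persist when $T^0$ is replaced by $\gamma_0T^0$ with $\gamma_0<1$ close to one. This map has weight below one, and no trajectory that enters $\mathcal B$ converges.

*Step 4: starting from $w_0=0$.* Choose $b$ with $\sup_{j\ge1}|r_j|<b<1$, and let $\Lambda$ be large. Add coordinates $\xi$ and $\xi'$ with constant targets $0$ and $\Lambda b$, started at rest from $\Lambda$ and $\Lambda b$. Then $\xi(n)=\Lambda r_n$. The quantity $\max(\xi,\xi')-\xi'$ equals $\Lambda(1-b)$ at time zero. It vanishes at all later times, also for nearby initial data.

Add a multiple of this quantity to each original target, chosen so that the first step from $\theta_{-1}=\theta_0=\theta^\circ_0$ reaches $\theta^\circ_1$. The multiples are $O(1/\Lambda)$, so the weight stays below one. From all nearby starts at rest, the original coordinates enter $\mathcal B$ after one step and then follow the dynamics of Step 3. ∎

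**Remark 5.1.** If $B(N_{\rm e})=\beta$, then evaluation is safe exactly for $N\ge N_{\rm e}$, and control exactly for $N\ge2N_{\rm e}$. At $\lambda=1$,
$$B(N/2)=\tanh\Bigl(\frac N4\log\frac1{1-\eta\min\mathcal G}\Bigr).$$
In this case no finite $N$ makes $\beta=1$ safe, and poor conditioning forces a small step. Interior values of $\lambda$ avoid this dependence on conditioning. For the two-line recursion, where $N=1$, we have $B(1/2)\ge\min_g\eta c(g)^2/(4g)\ge\eta\lambda(1-\lambda)$.

## 6 Tabular Problems Beyond the JSR Certificate

The construction above uses signed features to form minima, whereas a tabular problem has only maxima. The JSR does not detect this difference.

**Proposition 6.1.** If $\beta>B(N/2)$, some tabular problem has $\rho(\mathcal H)\ge1$.

*Proof.* By Theorem 4.1 we may assume $\beta\le B(N)$. Use uniform sampling and a value of $g$ whose kernel has a coefficient $h_{k_0}<0$. For large $L$, we have $\sum_{k\equiv k_0\bmod L}h_k=-\varepsilon<0$. Choose $\gamma$ with $\gamma^2(1+\varepsilon)=1$.

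The MDP has zero rewards, a hub, an absorbing state, and states $j\in\mathbb Z/L\mathbb Z$. From the hub one can move to any $j$. From $j$ one can move to the hub or to the absorbing state. At time $n$, let the hub choose $j=n-k_0$, and let state $j$ choose the hub unless $n\equiv j$.

Define signals $v_s$ equal to $1$ at the hub, $0$ at the absorbing state, and $\gamma\mathbf 1_{n\not\equiv j}$ at $j$. Set $\theta_n(s,a)=\gamma(h*v_{s'})(n)$, where $s'$ is the successor of $(s,a)$. The selected entries reproduce the signals $v_s$. At the hub this is the identity $\gamma^2(1+\varepsilon)=1$. The switched system therefore has a nonzero periodic trajectory. ∎

The greedy recursion behaves better. For a kernel $f$, put $\|f\|_{(r)}=\sum_k(1+|k|)^r|f_k|$.

**Theorem 6.1.** There is an absolute constant $\varepsilon_0>0$ with the following property. Call an exponentially decaying kernel $h$, supported on $k\ge1$, *nearly positive* if $h(1)=1$, $\min(h_1,h_2)>0$, and
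$$\|h_-\|_{(16)}\le\varepsilon_0\min(h_1,h_2).\tag{10}$$
Take any finite MDP with any $\gamma<1$, and assign a nearly positive kernel $h^{sa}$ to each state-action pair. Then every sequence satisfying
$$Q_n(s,a)=\sum_{k=1}^nh^{sa}_k\,\bigl(R+\gamma PV_{Q_{n-k}}\bigr)(s,a)+o(1)$$
converges to the optimal Q-function.

The proof is in Appendix A. A contraction argument would need $\gamma\sum_k|h_k|<1$, which permits negative weights only of order $1-\gamma$. Condition (10) does not involve $\gamma$.

**Lemma 6.1.** There is an absolute constant $K_0\ge4$ such that the kernel (3) is nearly positive whenever $K_0q\le1-\kappa$.

*Proof.* Only the case (6) needs attention. There $K_0q\le A<2\sqrt q$, so $\sqrt q<1/2$ and $A<1$. Since $|h_k|\le\kappa kq^{(k-1)/2}$,
$$\|h_-\|_{(16)}\le\kappa q\sum_{k\ge3}(1+k)^{17}2^{3-k}.$$
On the other hand, $\min(h_1,h_2)=\kappa A\ge K_0\kappa q$. Take $K_0$ large. ∎

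Convexity does not remove the whole gap between control and evaluation.

**Proposition 6.2.** For some $\beta<B(N)$, there is a tabular problem with deterministic transitions on which (1) has a nonconstant periodic trajectory.

The proof is in Appendix B. By Theorem 4.1, every fixed-policy mode of this problem is stable.

**Theorem 6.2.** Let $\beta_{\rm tab}$ be the supremum of the numbers $\beta_0$ such that every $\beta\in(0,\beta_0]$ is safe for tabular problems. Then
$$B(N/2)<\beta_{\rm tab}<B(N).$$
Moreover, put $N_0=\log K_0/(\eta\min_{\mathcal G}c)$. If $N>N_0$, every $\beta\le B(N-N_0)$ is safe for tabular problems.

*Proof.* For $\beta\le B(N/2)$, apply Theorem 5.1. At $\beta=B(N/2)$, the left side of (10) vanishes on $\mathcal G$ and the right side is positive. The kernels decay uniformly for nearby $\beta$, so both sides are continuous in $(\beta,g)$. By compactness, (10) holds on $\mathcal G$ for all $\beta$ slightly above $B(N/2)$. Theorem 6.1 now gives the first strict inequality, and Proposition 6.2 gives the second.

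Suppose that $\beta\le B(N-N_0)$. For $g\in\mathcal G$, put $q'=(1-\eta c(g))^{N-N_0}$, so that $q'\ge K_0q$. Then
$$\kappa\le\frac{\beta g}{c(g)}\le\frac{1-q'}{1+q'}\le1-K_0q.$$
Lemma 6.1 and Theorem 6.1 apply. ∎

**Remark 6.1.** At $\lambda=1$, the count $N_{\rm e}$ of Remark 5.1 tends to infinity as $\beta\uparrow1$, while $N_0$ stays fixed. Tabular control then needs $(1+o(1))N_{\rm e}$ inner iterations, and the JSR certificate demands $2N_{\rm e}$.

**Remark 6.2.** With the same $(q,\kappa)$ in every coordinate, the tabular recursion is heavy-ball Q-value iteration with momentum $q$ and step-size $\kappa$. Let $0<\kappa<1$. Its JSR is below one on all MDPs exactly when $q\le(1-\sqrt\kappa)^2$. It converges on all MDPs when $q\le(1-\kappa)/K_0$, and Theorem 4.1 shows that $q\le1-\kappa$ is necessary. As $\kappa\uparrow1$, the largest safe momentum therefore has order $1-\kappa$, while the largest momentum certified by the JSR has order $(1-\kappa)^2$.

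## 7 Conclusion

For signed indicator features, the small-step guarantee for the inverse-free recursion extends to $B(N/2)$ and no further. For tabular problems it extends strictly further, by an argument that uses the greedy rule and fails under arbitrary switching.

Several limitations remain. We have not determined $\beta_{\rm tab}$ exactly or optimized $\varepsilon_0$ and $K_0$. The thresholds are uniform over problem size and discount factor, and the counterexamples may need many states and a discount factor close to one. The tabular cycle of Proposition 6.2 is not claimed to be attracting. All results concern the deterministic recursion.

## Appendix A. Proof of Theorem 6.1

We first construct a family of kernels near the identity on which every nearly positive kernel acts as a random delay.

**Lemma A.1.** If $\varepsilon_0$ is small enough, there is a set $\mathcal K$ of kernels containing $1$ with the following properties.

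1. Every $W\in\mathcal K$ satisfies $W(1)=1$ and $\|W-1\|_{(2)}\le1/2$.
2. For nearly positive $h$ and $W\in\mathcal K$, the product $hW$ is a countable convex combination of kernels $z^kW'$ with $k\ge1$ and $W'\in\mathcal K$. The total weight of each delay $k\ge3$ is $(h_k)_+$.

*Proof.* All implied constants are absolute. The norms $\|\cdot\|_{(r)}$ are submultiplicative. Let $\varepsilon>0$ be small, and put
$$\nu=\frac{2+z}3,\qquad y=\frac{z-1}{\nu},\qquad\mathcal N=\{\nu+\xi:\ \xi(1)=0,\ \|\xi\|_{(16)}\le\varepsilon\}.$$
The kernel $1/\nu$ decays exponentially. Define $\mathcal K$ to consist of all sums $X+E$ of the following form.

- $X=1+\sum_{j=1}^{12}u_jy^j$, with real coefficients and $\sum_j8^j|u_j|\le\sqrt\varepsilon$.
- $E=\sum_{n\ge0}z^{-t_n}\Gamma_n(z-1)^{13}\zeta_n$ is a finite sum. Here $t_n\in\{0,\dots,n+1\}$, the kernel $\Gamma_n$ is a product of $n$ members of $\mathcal N$, and $\|\zeta_n\|_{(3)}\le\sqrt\varepsilon$.

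*Size.* For $|\omega|\le\pi$, we have $|\nu(e^{i\omega})|^2\le1-0.09\,\omega^2$. If $\nu'\in\mathcal N$, the function $|\nu'|^2-|\nu|^2$ is even in $\omega$, vanishes at zero, and has second derivative $O(\varepsilon)$. Thus $|\nu'(e^{i\omega})|\le e^{-\omega^2/25}$ for small $\varepsilon$.

By the product rule, the $n$th term of $E$ and its first three derivatives in $\omega$ are bounded by
$$O\bigl(\sqrt\varepsilon\,(n+1)^3|\omega|^{10}e^{-n\omega^2/25}\bigr)=O\bigl(\sqrt\varepsilon\,(n+1)^{-2}\bigr).$$
Parseval's identity and the Cauchy–Schwarz inequality bound $\|\cdot\|_{(2)}$ by a constant times the $C^3$ norm on the circle. Summing over $n$ gives $\|X+E-1\|_{(2)}=O(\sqrt\varepsilon)$. Since $X(1)=1$ and $E(1)=0$, part 1 follows.

*Multiplication by $\nu'=\nu+\xi\in\mathcal N$.* Termwise division shows that
$$\Bigl\|\frac{f-f(1)}{z-1}\Bigr\|_{(r-1)}\le\|f\|_{(r)}.$$
Apply the operation $f\mapsto(f-f(1))/y$ thirteen times to $\xi X/\nu$, which vanishes at one. This yields
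$$\xi X=\nu\sum_{j=1}^{12}a_jy^j+(z-1)^{13}\zeta,$$
with real $a_j=O(\varepsilon)$ and $\|\zeta\|_{(3)}=O(\varepsilon)\le\sqrt\varepsilon$. Put $Y=\sum_{j=1}^{12}(u_j+a_j)y^{j-1}$. Since $\nu y=z-1$,
$$\nu'X=\bigl(\tfrac23-Y\bigr)+z\bigl(\tfrac13+Y\bigr)+(z-1)^{13}\zeta.$$
Let $p_0=\frac23-u_1-a_1$ and $p_1=\frac13+u_1+a_1$. These numbers sum to one and are at least $1/4$. The polynomials $X_0=(\frac23-Y)/p_0$ and $X_1=(\frac13+Y)/p_1$ in $y$ have constant term one. Their weighted coefficient sums are at most
$$4\sum_{j=2}^{12}8^{j-1}|u_j+a_j|\le\tfrac12\sqrt\varepsilon+O(\varepsilon)\le\sqrt\varepsilon.$$
Put $E'=\nu'E+(z-1)^{13}\zeta$. Each old term has gained one factor from $\mathcal N$, so both $E'$ and $z^{-1}E'$ have the form required of $E$. Consequently
$$\nu'(X+E)=p_0W_0+p_1zW_1,\qquad W_0=X_0+E'\in\mathcal K,\quad W_1=X_1+z^{-1}E'\in\mathcal K.\tag{11}$$

*Multiplication by $h$.* Put $b=\min(h_1,h_2)$ and $b'=b-h_-(1)>0$. Then
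$$h=(h_+-bz\nu)+b'z\nu',\qquad\nu'=\nu+\frac{h_-(1)\nu-z^{-1}h_-}{b'}.$$
The first summand is nonnegative and has sum $1-b'$. By (10), $\nu'\in\mathcal N$ if $\varepsilon_0$ is small enough. Now (11) proves part 2. ∎

*Proof of Theorem 6.1.* Let $Q^\star$ and $V^\star$ be the optimal values. Put $e=Q-Q^\star$, $v=V_Q-V^\star$, and $\Delta_{sa}=V^\star(s)-Q^\star(s,a)\ge0$. Extend $e$ and $v$ by zero to negative times. On all of $\mathbb Z$,
$$e_{sa}=\gamma\,h^{sa}*(Pv)_{sa}+\tau_{sa},\qquad v_s=\max_a(e_{sa}-\Delta_{sa}),\tag{12}$$
where $\tau$ vanishes at negative times and tends to zero.

*Step 1: test kernels.* Let $\mu_0=0$ and $\mu_k=\frac12(1+|k|)^{-2}$ for $k\ne0$. Then $\mu(1)=\pi^2/6-1<1$. Define
$$\mathcal Z=\{(\pm1-\mu)W:\ W\in\mathcal K\}.$$
Since $1+|k|\le(1+|k-j|)(1+|j|)$, the $k$th coefficient of $(\pm1-\mu)(W-1)$ has absolute value at most $\frac12(1+|k|)^{-2}$. Thus every $Z\in\mathcal Z$ satisfies $Z_k\le0$ for $k\ne0$, and $|Z_k|\le2(1+|k|)^{-2}$ for all $k$. With the plus sign, $Z(1)>0$. With the minus sign, $Z_0<0$.

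We claim that for every $Z\in\mathcal Z$, state $s$ and time $n$, some action $a$ satisfies
$$(Z*v_s)(n)\le(Z*e_{sa})(n).\tag{13}$$
With the plus sign, choose $a$ attaining the maximum in (12) at time $n$. The inequality $v_s\ge e_{sa}-\Delta_{sa}$ holds at all times, with equality at $n$. Hence $(Z*v_s)(n)\le(Z*e_{sa})(n)-Z(1)\Delta_{sa}$, which gives (13). With the minus sign, choose $a$ with $\Delta_{sa}=0$, and use $Z\le0$ and $v_s\ge e_{sa}$.

*Step 2: bounded solutions.* Consider (12) for any bounded $\tau$ supported on $n\ge0$, and suppose that $v$ is bounded. Put $M(n)=\sup_{Z,s}(Z*v_s)(n)$. By (12), (13) and Lemma A.1,
$$M(n)\le\gamma\sup_p\sum_{k\ge1}p_kM(n-k)+2\sum_k(1+|k|)^{-2}\|\tau(n-k)\|_\infty.\tag{14}$$
The supremum is over probability vectors with $p_k\le\max_{s,a}|h^{sa}_k|$ for $k\ge3$. Taking $W=1$ also gives
$$|v_s(n)|\le M(n)+(\mu*v_s)(n).\tag{15}$$
Taking suprema in (14) and (15), we obtain
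$$\sup_n\|v(n)\|_\infty\le C\sup_n\|\tau(n)\|_\infty,\qquad C=\frac{5}{(1-\gamma)(1-\mu(1))}.\tag{16}$$
Now suppose that $\tau\to0$. The vectors $p$ have uniformly summable tails, so (14) gives $\limsup M\le\gamma\limsup M$. Hence $\limsup M\le0$. Then (15) gives $\limsup\|v\|_\infty\le\mu(1)\limsup\|v\|_\infty$. So $v\to0$, and $e\to0$ by (12).

*Step 3: all solutions are bounded.* Keep $P$, $\Delta$ and the kernels fixed, and replace $\gamma$ in (12) by $\gamma'\in[0,\gamma]$. The system determines its solution recursively, and (16) holds for its bounded solutions with the same $C$. At $\gamma'=0$, every bounded input has a bounded solution.

Suppose this is true at $\gamma'$. Put $H=\max_{s,a}\|h^{sa}\|_{(0)}$, and let $\gamma'\le\gamma''\le\min\{\gamma,\gamma'+1/(2CH)\}$. Up to any time $n$, the solution $v$ at $\gamma''$ agrees with the solution at $\gamma'$ for the bounded input
$$\tau_{sa}+(\gamma''-\gamma')\mathbf 1_{[0,n]}\cdot\bigl(h^{sa}*(Pv)_{sa}\bigr).$$
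By (16),
$$\max_{j\le n}\|v(j)\|_\infty\le C\sup_j\|\tau(j)\|_\infty+\tfrac12\max_{j\le n}\|v(j)\|_\infty.$$
So the solution at $\gamma''$ is bounded. Finitely many such steps reach $\gamma$, and Step 2 completes the proof. ∎

## Appendix B. Proof of Proposition 6.2

At $\beta=B(N)$, the kernel changes the relative phases of slow sinusoids much faster than it damps them. It can therefore focus a small signal into a tall peak. A maximum over translates of that peak then rebuilds the small signal.

We use two classical facts. Bernstein's inequality states that $\|F'\|_\infty\le J\|F\|_\infty$ for trigonometric polynomials of degree $J$. Weyl's inequality (Vaughan, 1997, Lemma 2.4) implies that if $|\vartheta-a/J|\le J^{-2}$ with $\gcd(a,J)=1$, then
$$\sup_x\Bigl|\sum_{j=1}^Je^{i(2\pi\vartheta j^3+jx)}\Bigr|=O(J^{4/5}).$$
Since $\vartheta=1/(2\pi)$ is irrational, it has such approximations with arbitrarily large $J$. Fix $J$ with
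$$\sup_x\Bigl|\sum_{j=1}^J\cos(jx+j^3)\Bigr|<J/25.\tag{17}$$

*Step 1: focusing.* Choose $g$ attaining the minimum in $B(N)$. At $\beta=B(N)$ we have $\kappa=(1-q)^2/(1+q)$. Put $b=(1+q)/(1-q)>1$. By (7), the number $1/h(e^{-i\omega})$ has modulus $1+O(\omega^4)$ and imaginary part $b\sin\omega$. Hence
$$\log\frac1{h(e^{-i\omega})}=ib\omega+ib_3\omega^3+O(\omega^4),\qquad b_3=\frac{b^3-b}6>0.$$
Let $\omega=2\pi/L$ and $M=\lceil1/(b_3\omega^3)\rceil$, and define
$$F(x)=\operatorname{Re}\sum_{j=1}^J\bigl(\gamma h(e^{-ij\omega})\bigr)^{-M}e^{ijx},\qquad S(x)=\sum_{j=1}^J\cos jx.$$
At $\gamma=1$, the function $F$ differs from a translate of the sum in (17) by $o(1)$, uniformly, as $L\to\infty$. Fix $L>2J$ so large that $\|F\|_\infty<J/25$. Keeping $L$ and $M$ fixed, decrease $\gamma$ and $\beta$ slightly, so that this strict inequality persists. By construction, $(\gamma h)^M$ maps the signal $F(\omega n+\varphi)$ to $S(\omega n+\varphi)$.

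*Step 2: touching from below.* We claim that for every $x_0$ there is $y_0$ such that
$$S(y_0+t)-S(y_0)<F(x_0+t)-F(x_0)\qquad(t\notin2\pi\mathbb Z).\tag{18}$$
Bernstein's inequality gives $|F'|\le J^2/25$ and $|F''|\le J^3/25$. We have $S'(0)=0$, and $S''\le-J^3/6$ on $|y|\le1/J$. So there is $y_0$ with $|y_0|\le6/(25J)$ and $S'(y_0)=F'(x_0)$. It satisfies $S(y_0)>0.97J$.

On $|y|\le1/J$, the function $S(y)-F(x_0+y-y_0)$ is strictly concave and has its maximum at $y_0$. For $1/J\le|y|\le\pi/J$, we have $S(y)\le S(1/J)\le J\sin1<0.85J$. For $\pi/J\le|y|\le\pi$, we have $S(y)\le1/(2\sin(|y|/2))\le J/2$. The oscillation of $F$ is below $0.08J$, so (18) follows.

We need (18) only for $t=\omega,2\omega,\dots,(L-1)\omega$. By compactness of the circle, these finitely many inequalities can be met with a positive margin that is uniform in $x_0$. Thus, for a large integer $K$, we may always take $y_0$ in the finite grid $\Omega=(\omega/K)\mathbb Z/2\pi\mathbb Z$.

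*Step 3: the MDP.* The states are the pairs $(l,\varphi)$ with $0\le l<M$ and $\varphi\in\Omega$. The actions are $a=0,\dots,L-1$. Sampling is uniform, and $\alpha$ is chosen so that $\alpha G=gI$.

For $l\ge1$, every action leads to $(l-1,\varphi)$ with zero reward. For action $a$ at $(0,\varphi)$, put $x_0=\omega a+\varphi$ and take $y_0\in\Omega$ from Step 2. This action has reward $F(x_0)-S(y_0)$ and leads to $(M-1,\,y_0-\omega a)$.

Define the periodic signals
$$v_{0,\varphi}(n)=F(\omega n+\varphi),\qquad v_{l,\varphi}=(\gamma h)^l*v_{0,\varphi},\qquad\theta_n(s,a)=R(s,a)+\gamma(h*v_{s'})(n),$$
where $s'$ is the successor of $(s,a)$. For $l\ge1$, the greedy value of $\theta_n$ at $(l,\varphi)$ is $v_{l,\varphi}(n)$. At $(0,\varphi)$, Steps 1 and 2 give
$$\theta_n\bigl((0,\varphi),a\bigr)=F(x_0)-S(y_0)+S\bigl(y_0+\omega(n-a)\bigr)\le F(\omega n+\varphi),$$
with equality when $a\equiv n\bmod L$. Hence $V_{\theta_n}=v(n)$ at every state, and $\theta=h*T(\theta)$. This is a periodic trajectory of (1). It is nonconstant because $v_{0,\varphi}$ is nonconstant. ∎
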